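# Doubly Exponentially Bad Local Minima in Multi-label Learning with Pick-all-label Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Li, Wang and Qu showed that the unconstrained feature model with the pick-all-label loss has no spurious local minimum when the feature dimension $d$ exceeds the number of labels $K$. We show how badly this fails in lower dimension, on the same balanced data. Suppose that $N$ samples carry up to $M\ge2$ tags, that $K\ge 2M+4$ is large, and that $d$ is the smallest dimension in which the data can be fitted. For small weight decay, some local minimizer ranks all training labels correctly, yet its squared weight norm and its excess objective are $2^{2^{\Omega(K)}}/N$ times those of the global minimizer. This happens at $d=K-4$. It also happens at $d=4$ with two tags per sample, where there are $K^{\Omega(K)}$ inequivalent minimizers of this kind. With two tags, polynomially small weight decay $\lambda$ already produces a gap of $\lambda^{-\Omega(1)}$. The proof shows that every low-loss classifier spans a neighborly polytope, and then constructs neighborly polytopes whose combinatorial type forces repeated squaring.

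## 1 Introduction

Neural collapse is the tendency of trained classifiers and their last-layer features to form a simplex equiangular tight frame (ETF) [2]. Li, Li, Wang and Qu [1] extended it to multi-label learning with the pick-all-label (PAL) loss. They proved two theorems for balanced data in the unconstrained feature model (UFM). For $d\ge K-1$, the optimal classifier is an ETF and each feature is a scaled sum of the classifier vectors of its tags. For $d>K$, every local minimizer is global.

Multi-label problems often have $K\gg d$, and [1] proposes extending the theory to that regime. The ETF no longer fits there, although the data can still be fitted in dimension $2M$. One might hope that local minimizers remain nearly optimal, at least when samples have few tags or when only a few dimensions are missing. We show that neither condition suffices.

**Our contributions.**

- **A doubly exponential gap.** At the smallest dimension that fits the data, a local minimizer can be worse than the global one by a factor $2^{2^{K/13}}/N$ (Theorem 1). Every dimension $3\le d\le K-5$ is of this kind for a suitable $M$, and so is $d=K-4$ when $K$ is even.
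- **Bad minima at moderate weight decay.** With two tags per sample, a gap of $\lambda^{-c}$ appears once $\lambda\le N^{-C}$ (Theorem 2).
- **Upper bounds.** Both rates have the right form for the minimizers we construct. For $d=2M$, our mechanism produces no gap when $M=1$ or $K\le 2M+3$ (Theorem 3).

**Related works on neural collapse and low-rank landscapes.** The landscape theorem of [1] adapts the multi-class result of [3]. Later work describes *global* minimizers for imbalanced label sets [4], for general label supports in large dimension [5], and for multi-class data with $d<K-1$ [6, 7]. Low-rank semidefinite programs have spurious minima for specially chosen costs [8, 9], and stationary points of margin maximization need not be optimal [10]. In our examples the data are not chosen adversarially: the datasets of [1] already exhibit the gap.

**Related works on neighborly polytopes.** Cyclic polytopes [14] represent all $M$-subsets in about $2M$ dimensions. This has been used in multi-label classification [11] and retrieval [12], and [13] studies the margins attainable in low dimension. These works ask whether a good embedding exists, whereas we study the other locally optimal embeddings.

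We use Shemer's sewing [15], Padrol's Gale sewing [16], and a variant of a construction of Kortenkamp [17], and we prove the forms we need. Forcing large coordinates by repeated squaring is due to Goodman, Pollack and Sturmfels [18]. Such bounds are known for general 4-polytopes [19]. Adiprasito and Padrol [20] used [17] to prove universality of neighborly polytopes in growing dimension, and our case $K=2M+4$ follows their route. The new geometric step is to carry out the squaring inside a *neighborly polytope of dimension four*.

**Basic notations.** We write $[K]=\{1,\dots,K\}$. The rows of $W$ are $w_k$, and the columns of $H$ are $h_i$. Norms are Euclidean or Frobenius unless marked, and logarithms are natural.

**Paper organization.** Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendices.

## 2 Problem Formulation

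**The dataset.** Let $K\ge 2M+2$. The samples have nonempty label sets $S_1,\dots,S_N\subset[K]$ of size at most $M$, and *every $M$-subset occurs at least once*. In particular $N\ge\binom KM\ge K$. The data are *balanced* if sets of equal size occur equally often. Thus we cover every dataset in the theorems of [1] whose largest multiplicity is $M$.

**The loss and its excess.** For logits $z\in\mathbb R^K$ and $|S|=m$, put $\ell_k=\log(m\cdot\mathrm{softmax}(z)_k)$. The PAL loss is $\mathcal L(z,S)=-\sum_{k\in S}\log\mathrm{softmax}(z)_k$. Since $\sum_k e^{\ell_k}=m$,

$$\mathcal L(z,S)-m\log m=\sum_{k\in S}\left(e^{\ell_k}-1-\ell_k\right)+\sum_{k\notin S}e^{\ell_k}.\tag{1}$$

Every term on the right is nonnegative, and $m\log m$ is the infimum of the loss.

**Definition 1 (Objective under the UFM).** For $\theta=(W,H,b)\in\mathbb R^{K\times d}\times\mathbb R^{d\times N}\times\mathbb R^K$ and $\lambda,\lambda_b>0$, let

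$$f(\theta)=\frac1N\sum_{i=1}^N\mathcal L(Wh_i+b,S_i)+\lambda\rho(\theta)+\lambda_b\|b\|^2,\qquad \rho(\theta)=\|W\|^2+\|H\|^2 .$$

The *excess objective* is $F=f-\frac1N\sum_i|S_i|\log|S_i|$. We write $F^\star=\min F>0$ and $L=\log(1/\lambda)$.

This is the objective of [1], since separate penalties $\lambda_W,\lambda_H$ reduce to $\lambda=\sqrt{\lambda_W\lambda_H}$ by rescaling. We say that $\theta$ *ranks correctly* if, on every sample, each tag has a larger logit than each non-tag.

**The critical dimension.** The PAL loss can approach its infimum exactly when $d\ge 2M-1$. With $b=0$, the condition is $d\ge2M$. Both facts follow from Lemmas 1 and 2 below. We call $d\in\{2M-1,2M\}$ *critical*. At a critical dimension we attach to $\theta$ a list of $K$ vectors in $\mathbb R^{2M+1}$:

$$A(\theta)=\big((1,w_k)\big)_{k\in[K]}\ \text{ if } d=2M,\qquad A(\theta)=\big((1,w_k,b_k)\big)_{k\in[K]}\ \text{ if } d=2M-1 .$$

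## 3 Main Results

### 3.1 A Doubly Exponential Gap

**Theorem 1 (Bad local minimizers).** *There is an absolute constant $K_0$ with the following property. Let $M\ge2$ and $K\ge\max\{2M+4,K_0\}$, and let $\lambda$ be sufficiently small in terms of $K$ and $N$. Assume that either*

- *$d=2M$ and $\lambda_b\ge\lambda$, or*
- *$d=2M-1$ and $\lambda_b\le\lambda/L$.*

*Then $f$ has a local minimizer $\theta$ that ranks correctly and satisfies*

$$F(\theta)\ \ge\ \lambda\rho(\theta)\ \ge\ \frac{2^{2^{K/13}}}{N}\,F^\star .$$

*If $M=2$, there are at least $K^{K/3}$ such minimizers, no two of which are related by a permutation of the labels and an orthogonal map of the feature space.*

**The gap also holds for the weights.** A global minimizer $\theta^\star$ has $\lambda\rho(\theta^\star)\le F^\star$. Hence the same factor separates $\rho(\theta)$ from $\rho(\theta^\star)$. With one sample per label set we have $N\le2^K$, so the division by $N$ is immaterial.

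**How far the benign landscape can be extended.** Take $K$ even, $M=K/2-2$ and $\lambda_b=\lambda$. Theorem 1 shows that the hypothesis $d>K$ in [1, Theorem 2] cannot be weakened to $d\ge K-4$. This remains so if the conclusion is weakened to optimality of $F$ within a factor $2^{\mathrm{poly}(K)}$.

### 3.2 Moderate Weight Decay

The full gap of Theorem 1 requires a tiny $\lambda$. Spurious minima appear much earlier.

**Theorem 2 (Polynomial weight decay).** *There are absolute constants $c,C>0$ with the following property. Let $M=2$, $K\ge C$ and $2^{-2^{K/5}}\le\lambda\le N^{-C}$. Assume that either $d=3$ and $\lambda_b\le\lambda$, or $d=4$ and $\lambda_b\ge\sqrt\lambda$. Then $f$ has a local minimizer $\theta$ that ranks correctly and satisfies*

$$F(\theta)\ge\lambda\rho(\theta)\ge\lambda^{-c}F^\star .$$

### 3.3 Upper Bounds

For $d=2M$, consider the matrices $W$ for which every $M$ rows are exactly the rows on some face of their convex hull. Call a connected component $\mathcal C$ of this set a *valley*, and put $F_{\mathcal C}=\inf\{F(\theta):W\in\mathcal C\}$. The minimizers in Theorems 1 and 2 with $d=2M$ attain $F_{\mathcal C}$ in their valleys.

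**Theorem 3 (Limits of the construction).**

*(a) In the setting of Theorem 2, every critical point satisfies $F\le 2\lambda^{-1}(\log K)F^\star$.*

*For (b) and (c), let $d=2M$ and $\lambda_b\ge\lambda$, with $\lambda$ sufficiently small in terms of $K$ and $N$.*

*(b) For fixed $M$, every valley satisfies $F_{\mathcal C}\le N\,2^{2^{O(K)}}F^\star$.*

*(c) If the data are balanced, and $M=1$ or $K\le2M+3$, then every valley satisfies $F_{\mathcal C}=F^\star$.*

### 3.4 Proof Ideas and Comparison with the Multi-class Case

A small loss forces the logits of a sample's tags to be nearly equal, and much larger than the other logits. This makes $A(\theta)$ neighborly. At the critical dimension, neighborliness prevents every maximal minor of $A(\theta)$ from vanishing. The signs of the minors are therefore frozen at low loss, and each sign pattern traps a local minimizer. The weight norm there bounds the ratios of adjacent minors, so we need a pattern that forces a huge ratio.

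For $M=1$ and $d=2$, the patterns are cyclic orders of a polygon, and all are equivalent. For $M=2$ we place the labels on a product of two parabolas, parametrized by $(x,y)$. We may add a label with any new $x$ and a large $y$, or the reverse, without losing neighborliness. Alternating these moves multiplies the horizontal and vertical extents by each other. Every four labels then square a forced cross-ratio.

## 4 Conclusion

The landscape guarantee of [1] fails by a doubly exponential factor at the critical dimension, which can lie just three below the ETF dimension $K-1$.

**Other dimensions.** Our argument uses criticality. It does not determine the landscape for $2M<d<K-1$. Parts (b) and (c) of Theorem 3 concern the lowest point of each valley, and do not exclude other local minimizers.

**Initialization.** The results are existence statements. We do not estimate how often training from a random start enters a bad valley.

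---

# Appendix

**Organization of appendices.** Appendix A proves the theorems and the lemmas about the loss. Appendix B constructs the configurations, and uses only Section A.1.

## A Landscape Analysis

### A.1 Additional notations

A *configuration* is a list $A=(a_1,\dots,a_n)$ in $\mathbb R^r$ with $n\ge r$. Its *brackets* $[I]$ are its $r\times r$ minors. It is *generic* if no bracket vanishes. Its *pattern* is then the list of signs of the brackets, up to one global sign. Invertible linear maps and positive rescalings of the vectors preserve the pattern.

A *dependency* is a nonzero $g\in\mathbb R^n$ with $\sum_k g_ka_k=0$. A *circuit* is a dependency of minimal support. In a generic configuration, the circuit on $I=\{k_1<\dots<k_{r+1}\}$ has entries proportional to $(-1)^i[I\setminus k_i]$.

To *contract* some vectors is to project the others to the quotient by their span. A *Gale dual* of $A$ is a configuration $(v_k)$ such that the vectors $(u(v_k))_k$, over nonzero linear functionals $u$, are exactly the dependencies of $A$.

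A configuration in $\mathbb R^{2m+1}$ is *neighborly* if every dependency has at least $m+1$ positive entries, and hence at least $m+1$ negative entries.

For generic $A$, define

$$\kappa(A)=\max_{|I\cap J|\ge r-1}\frac{|[I]|}{|[J]|},\qquad \underline\kappa(A)=\inf\{\kappa(B):B\text{ has the pattern of }A\}.$$

The number $\kappa$ is the circuit imbalance of [21]. For $n>r$, it is the largest ratio of magnitudes of two nonzero entries of a circuit. It is also the largest such ratio for the values on $A$ of a functional that vanishes on $r-1$ of its vectors.

We use three standard facts [23].

**(F1)** A configuration in $\mathbb R^{2m+1}$ is neighborly if and only if it is generic and every circuit has $m+1$ entries of each sign. This holds because every dependency is a sum of circuits whose signs agree with its own. So neighborliness depends only on the pattern. It holds when all ordered brackets are positive, since the circuits then alternate.

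**(F2)** A configuration in $\mathbb R^{2m+1}$ is neighborly if and only if, for every $S$ with $|S|\le m$, some functional vanishes on the vectors in $S$ and is positive on all others. This is Gordan's theorem of the alternative.

**(F3)** If $B$ is a deletion, a contraction or a Gale dual of a generic $A$, then $\underline\kappa(B)\le\underline\kappa(A)$. Indeed, the brackets of $B$ are brackets of $A$, up to one common factor and signs that depend only on the indices. Adjacent index sets correspond to adjacent index sets.

When $A^+$ has $K+1$ vectors, $A$ denotes its first $K$ vectors. We put

$$Q(A^+)=N\big((K+1)\kappa(A^+)\big)^{10},\qquad \Lambda=\begin{cases}\lambda L,&d=2M,\\ \max\{\lambda L,\lambda_bL^2\},&d=2M-1.\end{cases}$$

Finally, let $\beta(\theta)=\|b\|_\infty$ if $d=2M$ and $\beta(\theta)=0$ if $d=2M-1$. Set

$$\Delta(\theta)=\tfrac12\log\frac1{NF(\theta)}-2-2\beta(\theta).$$

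### A.2 Proofs

We prove the theorems first, using Lemmas 1–3 below and Lemmas 9 and 10 of Appendix B.

The vectors $(1,k,\dots,k^{2M})$, $k\in[K+1]$, have Vandermonde brackets. They are therefore neighborly, with $\kappa\le K^{2M}$. Lemma 2 gives

$$F^\star\le2Q_0\Lambda,\qquad Q_0=N\big((K+1)K^{2M}\big)^{10}\le NK^{10K}.\tag{2}$$

**Proof of Theorem 1.** Here $\Lambda=\lambda L$. Take $A^+$ from Lemma 9, and put $Q=Q(A^+)$ and $\tau=2Q\lambda L$. The number $Q$ does not depend on $\lambda$.

On $\{F\le\tau\}$ we have $\beta\le\sqrt{2QL}$, because $\lambda_b\ge\lambda$ when $d$ is even. So, for small $\lambda$, on this set

$$\Delta\ge\tfrac12\big(L-\log(2NQL)\big)-2-2\sqrt{2QL}\ge L/4 .$$

Lemma 3 gives a correctly ranking local minimizer with $\lambda\rho\ge\lambda L\,\underline\kappa(A)/8$. By (2), for large $K$,

$$\frac{\lambda\rho}{F^\star}\ge\frac{2^{2^{K/12-4}}}{16NK^{10K}}\ge\frac{2^{2^{K/13}}}N .$$

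For $M=2$, apply this to each of the $K^{K/3}$ configurations in Lemma 9. Orthogonal maps preserve the pattern of $A(\theta)$, so the resulting minimizers are inequivalent. ∎

**Proof of Theorem 2.** Here $\Lambda\le\lambda L^2$ and $N\ge K+1$. Let $C_1$ be as in Lemma 10, and put $c=1/(200C_1)$ and $R=\lambda^{-2c}$. Each estimate below holds once $C$ is large enough.

We have $K\le R\le2^{2^{K/5}}$. Lemma 10 gives $A^+$ with $\underline\kappa(A)\ge R$ and

$$Q(A^+)\le N^{11}\lambda^{-1/10}\le\lambda^{-1/5}.$$

Thus $2Q(A^+)\Lambda\le\tau:=\sqrt\lambda$. On $\{F\le\tau\}$ we have $\beta\le1$, so

$$\Delta\ge L/4-\tfrac12\log N-4\ge L/8 .$$

Lemma 3 gives a correctly ranking local minimizer with $\lambda\rho\ge\lambda LR/16$. By (2), $F^\star\le2N^{51}\lambda L^2$. The ratio is at least $\lambda^{-2c}/(32N^{51}L)\ge\lambda^{-c}$. ∎

**Proof of Theorem 3.** (a) Write the loss term of $f$ as $G(Z)$, where $Z=WH+b\mathbf 1^\top$ and $G$ is convex. At a critical point, differentiating along the scalings of $W$, $H$ and $b$ gives

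$$\langle\nabla G,WH\rangle=-2\lambda\|W\|^2=-2\lambda\|H\|^2,\qquad \langle\nabla G,b\mathbf 1^\top\rangle=-2\lambda_b\|b\|^2 .$$

Hence $G(0)\ge G(Z)-\langle\nabla G,Z\rangle\ge f(\theta)$, so $F(\theta)\le F(0)\le2\log K$. By the preceding proof and Lemma 1, $F^\star\ge\lambda L/16\ge\lambda$.

(b) As in the proof of Theorem 1, (2) shows that a global minimizer has $\Delta\ge L/4$. By Lemma 1 and (F2) it lies in a valley, and $F^\star\ge\lambda L/8$.

We use the following result of [22, Section 4.1]. Consider a subset of $\mathbb R^k$ defined by strict polynomial inequalities of degree at most $D\ge2$, with integer coefficients of bit size at most $t$. Each of its connected components contains a rational point of bit size $tD^{O(k)}$.

By (F1) and (F2), a valley is such a component with $k=2MK$, $D=2M$ and $t=O(1)$. So it contains a matrix $W$ of bit size $2^{O(K)}$. For each sample, require $Wh_i$ to be constant on $S_i$ and at least $1$ smaller elsewhere. This linear system is feasible by (F2), so it has a solution of bit size $2^{O(K)}$. Scaling as at the end of Lemma 2 gives $F_{\mathcal C}\le N2^{2^{O(K)}}\lambda L$.

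(c) Polygons are cyclic polytopes, and so are neighborly $2M$-polytopes with at most $2M+3$ vertices [14]. Any two labeled realizations of an even-dimensional cyclic polytope are joined by a path of realizations, possibly after a reflection; see [20, Theorem 3]. Thus label permutations and orthogonal maps act transitively on the valleys. For balanced data they preserve $F$. Since one valley contains a global minimizer, all do. ∎

**Lemma 1 (Low loss forces neighborliness).** *If $\Delta(\theta)>0$, then $\theta$ ranks correctly, $A(\theta)$ is neighborly, and*

$$\rho(\theta)\ge\tfrac12\Delta(\theta)\,\kappa(A(\theta)).$$

*Proof.* Put $\varepsilon=NF(\theta)<e^{-4}$. On every sample, each term on the right of (1) is at most $\varepsilon$. Since $e^t-1-t\ge1/e$ for $|t|\ge1$,

$$|\ell_k|\le1\quad(k\in S),\qquad \ell_k\le\log\varepsilon<-4\quad(k\notin S).$$

So $\theta$ ranks correctly.

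Every entry of $WH$ has magnitude at most $\rho/2$. For $j\ne k$, some sample contains $j$ but not $k$, which gives $b_k-b_j\le\rho$. Two logits of one sample therefore differ by at most $2\rho$. Hence $\ell_k\ge-1-2\rho$ for every $k$.

Let $g$ be a dependency of $A(\theta)$. Its entries sum to zero, so we may scale its positive and negative parts $g^\pm$ to have mass $1$ each. On any sample, $\ell-z$ is a constant vector, so $\langle g,\ell\rangle=\langle g,b\rangle\le2\beta$. The bounds above also give

$$\langle g,\ell\rangle\ge-2-2\rho\,g^+(S^c)+g^-(S^c)\log(1/\varepsilon).$$

Consequently, for every $M$-set $S$,

$$g^-(S^c)\ge\tfrac12\quad\Longrightarrow\quad2\rho\,g^+(S^c)\ge\Delta.\tag{3}$$

First let $S$ index the $M$ largest entries of $g$. Then $g^-(S^c)\ge(K-M)/K\ge1/2$, so $g^+(S^c)>0$. Thus $g$ has at least $M+1$ positive entries, and $A(\theta)$ is neighborly.

Next let $g$ be a circuit with $g_k>0$, and let $S$ index its other $M$ positive entries. Then (3) gives $g_k\ge\Delta/(2\rho)$. The same holds for $-g$. All entries have magnitude at most $1$, so $\kappa\le2\rho/\Delta$. ∎

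If $d\le2M-2$, pad $W$ with zero columns to width $2M-1$. If $d=2M-1$ and $b=0$, pad it to width $2M$. In both cases $A(\theta)$ is not generic, so Lemma 1 gives $F\ge e^{-4}/N$ for all penalties. This is the necessity of the thresholds in Section 2.

**Lemma 2 (Fitting with a given pattern).** *Let $A^+$ be a neighborly configuration of $K+1$ vectors in $\mathbb R^{2M+1}$, and let $L\ge1$. There is a $\theta_0$ such that $A(\theta_0)$ has the pattern of $A$ and $F(\theta_0)\le2Q(A^+)\Lambda$.*

*Proof.* Put $r=2M+1$, $\kappa=\kappa(A^+)$ and $U=(K+1)\kappa$. After a linear map, $r$ of the vectors form the standard basis, with $a_{K+1}=e_r$. By Cramer's rule, all coordinates have magnitude at most $\kappa$.

Fix $S\subset[K+1]$ with $|S|\le M$. The functionals that vanish on $S$ and are nonnegative on $A^+$ form a pointed polyhedral cone. By (F2), for each $k\notin S$ some extreme ray of this cone is positive at $a_k$. That ray vanishes on $r-1$ vectors, so we can scale its nonzero values into $[1,\kappa]$. Summing over $k\notin S$ gives a functional $u_S$ that vanishes on $S$ and takes values in $[1,U]$ on the other vectors. Its coordinates lie in $[0,U]$.

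Let $u_0=u_\emptyset$ for even $d$, and $u_0=u_{\{K+1\}}$ for odd $d$. In both cases $u_0(e_{d+1})\ge1$. For $k\in[K]$, put $\bar a_k=a_k/u_0(a_k)$ and let $w_k$ be its first $d$ coordinates. Put $b_k=0$ for even $d$, and $b_k=-U^2(\bar a_k)_r$ for odd $d$. The configuration attached to $(W,b)$ is an invertible linear image of $(\bar a_k)$, so it has the pattern of $A$.

For a sample with label set $S$, put

$$v_S=\frac{u_S}{u_S(e_r)}-c_Su_0,$$

where $c_S\in[0,U]$ is chosen so that $v_S(e_{d+1})=0$. For odd $d$, note that $v_S(e_r)=1$. Let $h_S$ be $-U^2$ times the first $d$ coordinates of $v_S$. In both cases,

$$\langle w_k,h_S\rangle+b_k=-U^2v_S(\bar a_k)=U^2c_S-\frac{U^2u_S(a_k)}{u_0(a_k)\,u_S(e_r)} .$$

These logits are constant on $S$ and at least $1$ smaller elsewhere. The parameters have at most $3NK$ entries, each of magnitude at most $U^4$. Their total squared norm is therefore at most $NU^{10}=Q(A^+)$.

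Finally, take $\theta_0=(\sqrt L\,W,\sqrt L\,H,Lb)$. This multiplies all logits by $L$. A sample of multiplicity $m$ then has excess loss at most $m\log(1+Ke^{-L}/m)\le K\lambda$. Hence $F(\theta_0)\le K\lambda+Q(A^+)\Lambda\le2Q(A^+)\Lambda$. ∎

**Lemma 3 (Trapping).** *Let $A^+$ be as in Lemma 2 and let $\tau\ge2Q(A^+)\Lambda$. Suppose that $\Delta\ge\Delta_0>0$ on $\{F\le\tau\}$. Then $f$ has a correctly ranking local minimizer $\theta$ such that $A(\theta)$ has the pattern of $A$ and $\rho(\theta)\ge\Delta_0\,\underline\kappa(A)/2$.*

*Proof.* The set $\{F\le\tau\}$ is compact, and by Lemma 1 no bracket vanishes on it. Its subset with the pattern of $A$ is therefore compact. This subset is nonempty by Lemma 2. Let $\theta$ minimize $F$ on it.

Then $\theta$ minimizes $F$ among all parameters with that pattern. These form an open set, so $\theta$ is a local minimizer. The remaining claims follow from Lemma 1. ∎

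## B Ill-conditioned Neighborly Configurations

### B.1 Adding labels

A neighborly configuration in $\mathbb R^{2m+1}$ *has a universal flag* if $m=0$, or if contracting some two of its vectors gives a neighborly configuration with a universal flag. The next lemma is a form of Shemer's sewing theorem [15].

**Lemma 4 (Sewing).** *Let $A$ be neighborly in $\mathbb R^{2m+1}$.*

*(a) Let $m\ge1$, let $a,a'$ be two vectors of $A$, and let $q$ be a vector such that contracting $a,a'$ in $(A,q)$ gives a neighborly configuration. Then $(A,p)$ is neighborly for $p=a'-\mu a+\mu^2q$ and all small $\mu>0$.*

*(b) If $A$ has a universal flag, it extends by any number of vectors to a neighborly configuration with a universal flag.*

*Proof.* (a) By (F1), it suffices to show that in every basis $T\subseteq A$, the vector $p$ has $m+1$ positive and $m$ negative coefficients.

- Suppose $a'\notin T$. The claim holds for $a'$, and hence for the nearby vector $p$.
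- Suppose $a'\in T$ and $a\notin T$. The $2m$ coefficients $c_k$ of $a$ on $T\setminus\{a'\}$ form a dependency of the contraction, so $m$ have each sign. The coefficients of $p$ are $1+O(\mu)$ and $-\mu c_k+O(\mu^2)$.
- Suppose $a,a'\in T$. Since the contraction is neighborly, $m$ of the coefficients $c_k$ of $q$ on $T\setminus\{a,a'\}$ are positive and $m-1$ are negative. The coefficients of $p$ are $1+O(\mu^2)$, $-\mu+O(\mu^2)$ and $\mu^2c_k$.

(b) We add one vector, by induction on $m$. For $m=0$, repeat a vector. Otherwise extend the contraction by induction, lift the new vector to $q$, and apply (a). Contracting $a,a'$ in the result gives the extended contraction, up to positive scaling. ∎

### B.2 Repeated squaring in dimension four

Let $P\subset(0,\infty)^2$ be a nonempty finite set with distinct abscissae and distinct ordinates. Define

$$\varphi(x,y)=(1,x,y,-\sqrt x,-\sqrt y),\qquad \Phi(P)=\big(e_2,e_3,e_4,e_5,(\varphi(p))_{p\in P}\big).$$

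Call $P$ *admissible* if $\Phi(P)$ is neighborly. A single point is admissible, and so is every nonempty subset of an admissible set.

Contracting $e_4,e_5$ gives a configuration $V(P)$ in $\mathbb R^3$. It consists of $e_2$, $e_3$ and the vectors $(1,x,y)$ for $(x,y)\in P$.

**Lemma 5 (Two moves).** *Let $P$ be admissible. Then $\Phi(P)$ has a universal flag. If $x>0$ is not an abscissa of $P$, then $P\cup\{(x,y)\}$ is admissible for all large $y$ (an* upward move*). The same holds with the coordinates exchanged (a* rightward move*).*

*Proof.* With $\mu=y^{-1/2}$ and $q=(1,x,0,-\sqrt x,0)$,

$$\varphi(x,y)/y=e_3-\mu e_5+\mu^2q.\tag{4}$$

Contracting $e_3,e_5$ in $(\Phi(P),q)$ leaves $(0,1,0)$, $(0,0,1)$ and vectors $(1,x_i,-\sqrt{x_i})$ with distinct $x_i$. Consider the respective functionals

$$(T,0,1)\ \text{ with } T \text{ large},\qquad(1,1,0),\qquad(x_i,1,2\sqrt{x_i}).$$

Each vanishes on its own vector and is positive on the others. The contraction is thus neighborly by (F2), and Lemma 4(a) applies. Contracting $e_2,e_4$ as well leaves copies of $1\in\mathbb R$, which gives the flag. ∎

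**Lemma 6 (Squaring).** *Let $P$ be admissible, $o\in P$ and $j\ge0$. There are $4j+3$ moves such that the set $P'$ formed by $o$ and the new points satisfies*

$$\underline\kappa(V(P'))\ge2^{2^{j-1}}.$$

*Points of $P\setminus\{o\}$ may be deleted between the moves.*

*Proof.* Begin with three moves:

- Add $p'$ rightward, with $y(p')<y(o)$ and $x(p')>x(o)$.
- Add $t$ upward, with $x(o)<x(t)<x(p')$ and $y(t)>y(o)$.
- Add $p''$ upward, with $x(p'')<x(o)$, above the line through $p'$ and $t$.

Then perform $j$ rounds of four moves:

1. Add $p_1$ upward, with $x(o)<x(p_1)<x(t)$, higher than all earlier points.
2. Add $p_2$ upward, to the right of all earlier points and above the line $op_1$.
3. Add $p_3$ rightward, with $y(o)<y(p_3)<y(t)$, to the right of all earlier points.
4. Add $p_4$ rightward, higher than all earlier points and to the right of the line $op_3$.

Each move confines one coordinate to an open interval and only requires the other to be large. So Lemma 5 permits all of them.

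Let $B$ be any configuration with the pattern of $V(P')$. Map its two distinguished vectors to $e_2,e_3$, and map $o$ to $e_1$. The brackets $[p,e_2,e_3]$ have a common sign, so positive rescaling brings each point to the form $(1,x,y)$. All bracket signs now agree with those of $V(P')$. Moreover,

$$[p,\tilde p,e_3]=x(\tilde p)-x(p),\qquad[p,e_2,\tilde p]=y(\tilde p)-y(p).\tag{5}$$

Hence all the order and sidedness conditions above hold in $B$. Scale the axes so that $o=(0,0)$ and $t=(1,1)$.

At each stage, let $X,Y\ge1$ be the largest abscissa and ordinate among the points of $P'$ added so far. Put $s=x(p')>1$. Since $y(p')<0$ and $x(p'')<0$, the condition on $p''$ gives $y(p'')>s/(s-1)$. After the first three moves, therefore,

$$XY\ge s^2/(s-1)\ge4 .$$

Consider a round that starts with values $X,Y$. The line $op_1$ has slope greater than $Y$, so $y(p_2)>XY$. The line $op_3$ has $x/y>X$, so $x(p_4)>X^2Y$. Thus the round at least squares $XY$, and at the end $XY\ge4^{2^j}$.

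Finally,

$$x(p)=\frac{[o,p,e_3]}{[o,t,e_3]}\cdot\frac{[t,e_2,e_3]}{[p,e_2,e_3]} .$$

The right side is unchanged by linear maps and by rescaling vectors, so it can be evaluated in the original $B$. This gives $X\le\kappa(B)^2$, and likewise $Y\le\kappa(B)^2$. Hence $\kappa(B)^4\ge4^{2^j}$. ∎

### B.3 Higher multiplicities

The next lemma is Gale sewing [16] in primal form.

**Lemma 7 (Lifting).** *Every neighborly configuration of $n$ vectors in $\mathbb R^r$ is obtained by contracting two vectors of a neighborly configuration of $n+2$ vectors in $\mathbb R^{r+2}$.*

*Proof.* Put $a_{n+1}=a_{n+2}=0$ and $\hat a_k=(a_k,T^k,T^{2k})$, with $T$ large. Contracting the last two vectors recovers $A$.

The bracket on $k_1<\dots<k_{r+2}$ has leading term $[k_1,\dots,k_r]\,T^{k_{r+1}+2k_{r+2}}$, which is nonzero because $k_r\le n$. Now consider the circuit on $k_1<\dots<k_{r+3}$. Its first $r+1$ entries have the signs of the circuit of $A$ on $k_1,\dots,k_{r+1}$. Its last two entries have opposite signs. So (F1) applies. ∎

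For large $M$ we use a variant of Kortenkamp's construction [17].

**Lemma 8 (Embedding in a Gale dual).** *Every generic $V=(v_1,\dots,v_n)$ in $\mathbb R^3$ is a deletion of a Gale dual of a neighborly configuration of $2n+2$ vectors in $\mathbb R^{2n-1}$ with a universal flag.*

*Proof.* Choose $\xi,\eta$ so that $(V,\xi,\eta)$ is generic. Let $G$ consist of the pairs $v_i,\,-v_i-\varepsilon\xi$ and the two vectors $\xi\pm\varepsilon\eta$. We claim that, for small $\varepsilon>0$, every nonzero functional is positive on at least $n$ vectors of $G$.

Otherwise, take violating unit functionals $u_\varepsilon\to u$ along a sequence $\varepsilon\to0$, with fixed signs on $G$. Let $D$ count the pairs with no positive member. Let $J$ count the vectors $\xi\pm\varepsilon\eta$ that are not positive. The violation gives $D+J\ge3$, so $D\ge1$.

A pair with no positive member satisfies $-\varepsilon u_\varepsilon(\xi)\le u_\varepsilon(v_i)\le0$. Hence $u(v_i)=0$ and $u_\varepsilon(\xi)\ge0$. If $J\ge1$, then $0\le u_\varepsilon(\xi)\le\varepsilon\|\eta\|$, so $u(\xi)=0$. If $J=2$, both values $u_\varepsilon(\xi\pm\varepsilon\eta)$ must be zero, so $u(\eta)=0$ too. Thus $u$ vanishes on $D+J\ge3$ vectors of a generic configuration in $\mathbb R^3$, which is impossible.

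Let $A$ be a configuration in $\mathbb R^{2n-1}$ with Gale dual $G$. It is neighborly by the claim. Contracting a pair in $A$ deletes that pair from $G$. For small $\varepsilon$, the same argument proves the claim for every positive number of remaining pairs. This gives the flag. ∎

### B.4 The configurations used in the theorems

**Lemma 9.** *Let $M\ge2$ and $K\ge\max\{2M+4,14\}$. There is a neighborly $A^+$ with $K+1$ vectors in $\mathbb R^{2M+1}$ such that*

$$\underline\kappa(A)\ge2^{2^{K/12-4}}.$$

*For $M=2$ and large $K$, there are at least $K^{K/3}$ choices for which the patterns of $A$ are distinct up to relabeling.*

*Proof.* Apply Lemma 6 to a single point. Then $\Phi(P')$ has $4j+8$ vectors and $V(P')$ has $4j+6$. There are two ways to continue.

- Take $j=\lfloor(K-2M-4)/4\rfloor$, and apply Lemma 7 to $\Phi(P')$ a total of $M-2$ times.
- If $M\ge5$, take $j=\lfloor(M-5)/4\rfloor$. Pad $V(P')$ to $M+1$ generic vectors and apply Lemma 8.

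Either way, we get at most $K$ vectors in $\mathbb R^{2M+1}$ that are neighborly and have a universal flag. Extend them to $K+1$ vectors by Lemma 4(b). By (F3), $\underline\kappa(A)\ge2^{2^{j-1}}$. Since $\max\{K-2M-4,\,M-5\}\ge(K-14)/3$, one of the two choices has $j-1\ge K/12-4$.

For the count, take $M=2$ and $j=\lfloor K/8-2\rfloor$, so that again $j-1\ge K/12-4$. Add $n=K-4j-8\ge K/2$ further points upward, each higher than all earlier points. Their abscissae can be in any of the $n!$ orders. One more move gives $A^+$.

By (5), the pattern of $A$ and the positions of $e_2,\dots,e_5$ determine both coordinate orders. They therefore determine the chosen order, because the added points are the $n$ highest. Each relabeling class thus contains at most $K^4$ of our choices. For large $K$, $n!/K^4\ge K^{K/3}$. ∎

**Lemma 10.** *There is an absolute constant $C_1\ge1$ such that the following holds for large $K$ and $K\le R\le2^{2^{K/5}}$. Some neighborly $A^+$ with $K+1$ vectors in $\mathbb R^5$ has $\underline\kappa(A)\ge R$ and $\kappa(A^+)\le R^{C_1}$.*

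*Proof.* We start from a well-conditioned configuration, show that each move increases $\underline\kappa$ at most polynomially, and stop when it passes $R$.

*The start.* Let $P_0=\{(s^2,s^{-2}):s\in[K-4]\}$, and let $\delta_0,\dots,\delta_4$ be the standard basis of $\mathbb R^5$. After positive rescaling and a signed permutation of coordinates, $\Phi(P_0)$ can be listed as

$$-\delta_1,\quad\delta_0,\quad(1,s,s^2,s^3,s^4)_{s\in[K-4]},\quad\delta_4,\quad-\delta_3 .$$

Expanding along the basis vectors shows that each ordered bracket equals a minor of the matrix $(s^i)$. These generalized Vandermonde determinants are positive integers of size at most $120K^{10}$. So $P_0$ is admissible, and $\underline\kappa(\Phi(P_0))\le120K^{10}$.

*One move.* Consider an upward move with a large enough ordinate; rightward moves are symmetric. The contraction in the proof of Lemma 5 is the cone over a convex polygon. Let $a,a'$ be the neighbors of $q$ in this polygon, and let $a''$ be another vertex. Put

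$$(z_0,\dots,z_4)=(e_3,\,-e_5,\,a,\,a',\,-a'').$$

We claim that, for every set $I$ of four old vectors, the bracket $[I,p]$ with the new vector has the sign of the first nonzero $[I,z_i]$. If $I$ omits $e_3$ or $e_5$, this follows from (4). Otherwise the two remaining vectors of $I$ span a chord of the polygon. The vertex $q$ lies on the same side of the chord as any neighbor not on the chord. It lies on the opposite side from $a''$ when the chord is $aa'$. This proves the claim.

Now let $B$ be any configuration with the old pattern, and put $\kappa=\kappa(B)$ and $\varepsilon=1/(3\kappa)$. Using the corresponding vectors of $B$, add $p=\sum_i\varepsilon^iz_i$. In $[I,p]=\sum_i\varepsilon^i[I,z_i]$, the later terms total at most half the first nonzero term in magnitude. Hence $(B,p)$ has the new pattern, and $|[I,p]|/|[I,z_i]|\in[\varepsilon^4/2,\,3/2]$ for that first index $i$.

Adjacent new brackets are compared in this way with old brackets that differ in at most two vectors. So $\kappa(B,p)\le3\varepsilon^{-4}\kappa^2\le(3\kappa)^6$. A move therefore replaces $\underline\kappa$ by at most $(3\underline\kappa)^6$.

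*Stopping.* Run Lemma 6 from $P_0$, with any $o\in P_0$ and $j=\lfloor(K-8)/4\rfloor$. After each of the $4j+3\le K-5$ moves, delete a point of $P_0\setminus\{o\}$. This gives a sequence of neighborly configurations with $K$ vectors each. By (F3), the last one has $\underline\kappa\ge2^{2^{j-1}}\ge R$.

The first one with $\underline\kappa\ge R$ has $\underline\kappa\le\max\{120K^{10},(3R)^6\}$. Make one further move from it. Since $R\ge K$, the resulting pattern has $\underline\kappa<R^{C_1}$ for an absolute constant $C_1$. Choose $A^+$ to be a realization of this pattern with $\kappa(A^+)\le R^{C_1}$. ∎
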